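# When Can Rashomon Prediction Intervals Be Certified? A Conditional Phase Transition for Subset Selection among Gaussian Noise Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rashomon prediction interval (RPI) is the range of predictions made by all near-optimal models. For ridge regression, Nguyen et al. [2026] showed that it is easy to compute and, below a critical tolerance, adds asymptotically nothing to a conformal interval. We determine how far this extends to best-subset selection with penalty $c\sigma^2(\log n)/n$ per feature. The design is isotropic Gaussian with $p/n\to\gamma\in(0,1)$, the noise is Gaussian with known variance $\sigma^2$, and the features carry no signal.

The statistical transition survives for every $c>0$, and we locate it with its leading constant. Whether it can be attained by a polynomial-time procedure that is valid on every input depends on $c(1-\gamma)$. Above $1/2$, we give a procedure that attains it. Below $1/2$, the optimal width grows as a power of $n$ with exponent $(1-c(1-\gamma))/2$, even at tolerance zero. This lower bound assumes that a planted sparse vector problem with a two-valued hidden direction is hard, an assumption we support with a low-degree bound. Under it, the Bayesian information criterion (BIC, $c=1$) has a computational threshold at $n=2p$, where the width exponent jumps from $0$ to $1/4$.

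## 1 INTRODUCTION

Nguyen et al. [2026] proved that, for ridge regression under Gaussian design, covering the predictions of every near-optimal model costs asymptotically no width until the tolerance reaches $\varepsilon^\star=\Theta(\sigma^2/p)$. Their lower bound states that a valid interval must contain the RPI. It is tight for ridge regression, where the RPI has a closed form. The example with which Breiman [2001] introduced the Rashomon effect, however, was subset selection. There a valid procedure must exclude exponentially many competing models without listing them.

> *If model multiplicity does not widen a prediction interval, can an efficient procedure certify that it does not?*

We study selection among $p\sim\gamma n$ independent Gaussian noise features, with $\gamma<1$ and penalty constant $c$. We prove: (1) the location of the statistical transition for every $c>0$, which for BIC is of order $\sigma^2/\sqrt{n\log n}$ (Theorem 3); (2) that a certified polynomial-time procedure attains it when $c(1-\gamma)>1/2$ (Theorem 4); (3) that when $c(1-\gamma)<1/2$, a planted sparse vector can be turned into well-conditioned data whose optimal model makes a polynomially large prediction (Theorem 8); (4) that the optimal certified width in this regime has exponent $(1-c(1-\gamma))/2$, under Assumption 6 (Theorem 9).

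Only the lower bound in (4) is conditional. It implies that containment of the RPI can understate the width an efficient procedure needs by a factor exceeding $n^{1/4}$.

## 2 RELATED WORK

**Prediction ranges over Rashomon sets.** Coker et al. [2021] derived such ranges for least squares, and Nguyen et al. [2026] added conformal calibration and the ridge transition. Fox et al. [2026] study prediction bands from ellipsoidal Rashomon sets. Mlodozeniec and Frei [2026] certify prediction ranges for scaling laws by branch and bound. We ask when certification takes polynomial time for a non-convex class of growing dimension.

**Subset selection.** The choices $c=1$ and $c=2$ correspond to BIC [Schwarz, 1978] and, to first order, the risk inflation criterion [Foster and George, 1994]. Mixed-integer solvers provide optimality certificates [Bertsimas et al., 2016], and perspective relaxations obtain bounds from a diagonal matrix below the Gram matrix [Dong et al., 2015]. Foster et al. [2015] and Zhang et al. [2014] prove hardness for specially constructed designs. Our lower bound concerns width on a typical Gaussian design.

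**Average-case certification.** Wang et al. [2016] and Ding et al. [2020] give evidence that restricted isometry is hard to certify beyond sparsity $\sqrt n$. Our algorithm succeeds even when the competing models have almost $n^{3/4}$ features. Its sparse singular value certificate is a fourth-power case of the method of Diakonikolas et al. [2024], which we reprove in the form needed. Our reduction uses the quiet planting strategy of Bandeira et al. [2020], including planting by rotation, and starts from a variant of the problem of Mao and Wein [2021].

**Near-maxima of Gaussian fields.** Chatterjee et al. [2013] and Ding et al. [2013] measure near-optimal sets by rotating a field toward an independent copy. We use this idea at a vanishing angle in one case of Theorem 3.

## 3 PROBLEM FORMULATION

### 3.1 SETUP AND NOTATION

The design $X\in\mathbb R^{n\times p}$ and the test point $X_0\in\mathbb R^p$ have independent $\mathcal N(0,1)$ entries, and $p/n\to\gamma\in(0,1)$. The response $Y\sim\mathcal N(0,\sigma^2I_n)$ is independent of both. This is the Gaussian model of Nguyen et al. with $\theta^\star=0$. For known $\sigma$ and fixed $c>0$, the objective is

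$$\hat J(\theta)=\frac1n\|Y-X\theta\|^2+\frac{c\sigma^2\log n}{n}\|\theta\|_0. \tag{1}$$

**Definition 1** (Rashomon Prediction Interval). For $\varepsilon\ge0$, $\mathrm{RPI}_\varepsilon(x_0)$ is the smallest closed interval containing $x_0^\top\theta$ for every $\theta$ with $\hat J(\theta)\le\min\hat J+\varepsilon$.

**Definition 2** (Certified Procedure). A procedure is *certified* if, on every input $(X,Y,x_0,\varepsilon)$, it returns an interval containing $\mathrm{RPI}_\varepsilon(x_0)$.

This is Rashomon validity required on all inputs, as the ridge formula provides. The Gaussian model is used only to measure width. Running times count exact real operations, including standard matrix factorizations and Gaussian sampling.

We rescale by setting

$$v=\frac{\sqrt n\,\theta}{\sigma},\quad M=\frac{X^\top X}{n},\quad g=\frac{X^\top Y}{\sigma\sqrt n},\quad w=X_0,\quad t^2=c\log n,\quad E=\frac{n\varepsilon}{\sigma^2}.$$

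Define

$$\Gamma_h(v)=2h^\top v-v^\top Mv-t^2\|v\|_0,\qquad F(h)=\max_v\Gamma_h(v),\qquad \Gamma=\Gamma_g. \tag{2}$$

The Rashomon set is $\mathcal R=\{v:\Gamma(v)\ge F(g)-E\}$, and $v$ predicts $\sigma w^\top v/\sqrt n$.

Rotate $\mathbb R^n$ so that $Y$ lies along the first positive axis. Call the first row of the rotated design $u^\top$ and its remaining rows $G$. With $\rho=\|Y\|/(\sigma\sqrt n)$,

$$g=\rho u,\qquad M=(uu^\top+G^\top G)/n.$$

The variables $u,G,w,\rho$ are independent, and the first three are standard Gaussian. We write "w.h.p." for probability $1-o(1)$, $\phi$ for the standard normal density, and $\tilde O$ for bounds up to powers of $\log n$.

### 3.2 THE CENTRAL QUESTION

Rashomon-conformal calibration at level $1-\alpha$ enlarges an interval $[L(x),U(x)]$ on each side by the conformal quantile of the scores $\max\{0,L(X_i)-Y_i,Y_i-U(X_i)\}$. These are computed on $n_{\rm cal}\to\infty$ fresh observations. We seek the tolerance $\varepsilon^\star$ at which the calibrated RPI becomes wider than split conformal prediction, and ask whether a certified polynomial-time procedure can reach it.

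## 4 THE STATISTICAL TRANSITION

For $x>0$, define

$$\varepsilon_n(x)=\sigma^2\cdot\begin{cases}x^2/D,&c<1,\\ I(x)/\sqrt{n\log n},&c=1,\\ 2x\sqrt{(c-1)/n},&c>1,\end{cases} \tag{3}$$

where

$$D=2pt\phi(t),\qquad I(x)=\sup_{b}\{2bx-\Lambda(b)\},\qquad \Lambda(b)=\gamma\sqrt{8/\pi}\,\big(e^{b^2/2}-1\big).$$

**Theorem 3** (Critical Tolerance). *In the model of Section 3.1, fix $x>0$ and let $\varepsilon/\varepsilon_n(x)\to1$. Then, in probability:*

- *(i) The endpoints of $\mathrm{RPI}_\varepsilon(X_0)$ converge to $\pm\sigma x$.*
- *(ii) The calibrated half-width converges to $\sigma\max\{x,z_{1-\alpha/2}\}$, and the split-conformal half-width converges to $\sigma z_{1-\alpha/2}$.*

*The critical tolerance is therefore $\varepsilon^\star=\varepsilon_n(z_{1-\alpha/2})$.*

*Proof sketch.* Adding a multiple of $w$ to $g$ rewards large predictions, so $F(g+sw)-F(g)$ controls the RPI. For $c\ge1$, this difference can be computed as though the features were orthogonal. For $c<1$, it can be smaller than the error of that approximation. We then rotate $u$ toward $w$, which preserves the law of the optimum. Appendix A.2 gives the proof.

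**Interpretation.** For $c<1$, the ridge formula holds with $p$ replaced by $D$, the leading term of the degrees of freedom of hard thresholding [Tibshirani, 2015]. For $c>1$, the width near the transition is linear in $\varepsilon$. BIC is the boundary between these two behaviors.

## 5 CERTIFYING THE INTERVAL

### 5.1 ALGORITHM

Suppose $c(1-\gamma)>1/2$, and put $\lambda_0=(1-\sqrt\gamma)^2/2$. Fix $\eta\in(0,1/20)$ and $\kappa\in(0,\lambda_0^2/16)$ such that

$$b:=\tfrac12+6\eta<c(1-\kappa)(1-2\sqrt\kappa)(1-\gamma). \tag{4}$$

Let $\omega=(\log n)^{-1/4}$, and let $n_0$ be a sufficiently large constant depending on $c,\eta,\kappa$.

**Algorithm 1: Certified RPI for subset selection**

1. Return $\mathbb R$ unless $n\ge n_0$, $M\succ0$, $0<\rho^2\le2$ and $E\le\sqrt n(\log n)^{1/8}$.
2. Set $T=\{i:u_i^2\ge b\log n\}$, $O=T^c$ and $m=0$.
3. With $r=g-Mm$, define the cost of dropping or adding feature $i$ as
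$$\mu_i=\begin{cases}M_{ii}m_i^2-t^2,&m_i\ne0,\\ t^2-r_i^2/M_{ii},&m_i=0.\end{cases}$$
While some $i\in T$ has $\mu_i<-1/n$, drop or add it and refit $m$ by least squares on the new support.
4. Let $Q_i(y)$ be the decrease in $\Gamma$ when $m_i$ alone is replaced by $y$. Put $Q(v)=\sum_iQ_i(v_i)$.
5. Run checks (C1)–(C4) of Appendix A.4. Return $\mathbb R$ if one fails.
6. With $E_1=(E+\omega n^{1/4})/(1-\omega)$, return the infimum and supremum of $\sigma x_0^\top v/\sqrt n$ over
$$\mathcal K=\Big\{v:\sum_i\lfloor pQ_i(v_i)\rfloor\le pE_1\Big\}.$$

### 5.2 VALIDITY AND WIDTH

**Theorem 4** (Certification Above the Threshold). *If $c(1-\gamma)>1/2$, Algorithm 1 is certified and runs in polynomial time. In the model of Section 3.1 with $\varepsilon=O(\sigma^2/\sqrt n)$, w.h.p. its output $\mathcal I(x_0)$ satisfies*

$$\mathrm{RPI}_\varepsilon(x_0)\subseteq\mathcal I(x_0)\subseteq\mathrm{RPI}_{(1+3\omega)\varepsilon+\sigma^2n^{-3/4}}(x_0)\quad\text{for all }x_0. \tag{5}$$

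*In particular, Theorem 3 holds with $\mathcal I$ in place of the RPI.*

*Proof sketch.* We certify that the Rashomon set lies between two nearby sublevel sets of the separable function $Q$. A diagonal bound controls interactions within $O$, and a sparse singular value bound controls those between $T$ and $O$. Interactions within $T$ are small if few costs $\mu_i$ are near zero. Many such costs would make $F$ too sensitive to a Gaussian perturbation. Appendices A.3 and A.4 give the proof.

## 6 A LOWER BOUND FOR CERTIFIED INTERVALS

### 6.1 THE HARDNESS ASSUMPTION

**Definition 5** (Noisy Planted Sparse Vector). Fix $\nu\in(0,1)$. Under the null, $\tilde B\in\mathbb R^{N\times d}$ is standard Gaussian. Under the alternative,

$$\tilde B=B_0(I-aa^\top)+\zeta a^\top,\qquad \zeta=\sqrt{1-\nu}\,s+\sqrt\nu\,z.$$

Here $B_0,z,s,a$ are independent, and $B_0,z$ are standard Gaussian. The entries of $s$ are independent, equal to each of $\pm N^{1/8}$ with probability $N^{-1/4}/2$, and otherwise zero. The unit vector $a$ has one of two priors:

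- *Two-valued, with fixed $q\in(0,1)$:* $a$ is the centered, normalized indicator of a uniform subset $S\subset[d]$ of size $\lceil qd\rceil$. Put $\varrho=1-q$.
- *Spherical:* $a$ is uniform on the sphere and $S=\{i:a_i>0\}$. Put $\varrho=1/\pi$.

In both cases, $\langle a,\mathbf 1_S\rangle^2/|S|\to\varrho$ in probability.

**Assumption 6.** *For the two-valued prior, all fixed $q,\nu\in(0,1)$, and $d=N^{\vartheta+o(1)}$ with fixed $\vartheta\in(3/4,1)$, the acceptance probabilities of any randomized polynomial-time test under the two hypotheses differ by $o(1)$.*

Mao and Wein [2021] conjecture hardness when the dimension times the density of the planted vector exceeds $\sqrt N$, which here means $d\gg N^{3/4}$. Their direction is spherical, so Assumption 6 is a variant of their conjecture. The noise $\nu$ excludes the known lattice attacks [Zadik et al., 2022]. Both priors have the same low-degree evidence.

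**Proposition 7** (Low-Degree Bound). *For either prior, if $k=o(d/N^{3/4})$, every polynomial $f$ of degree at most $k$ satisfies*

$$|\mathbb E_{\rm alt}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

Appendix B.3 gives the proof. Such bounds do not imply hardness in general [Mao, 2026], and we do not prove Assumption 6.

### 6.2 THE CONSTRUCTION AND ITS CONSEQUENCE

**Theorem 8** (Planting an Extreme Prediction). *For either prior, suppose $c(1-\varrho\gamma)<b_1<\min\{c,1/2\}$. Put $d=\lfloor n^{1-b_1/2}\rfloor$ and $N=p-d$. For sufficiently small fixed $\nu$, a randomized polynomial-time map from $\tilde B$ to $(X,Y,X_0)$ has these properties:*

- *(i) Under the null, its output has exactly the law of Section 3.1.*
- *(ii) Under the alternative, w.h.p. $\lambda_0I\preceq X^\top X/n\preceq6I$, and every minimizer $\hat\theta$ of (1) satisfies $X_0^\top\hat\theta\ge\sigma d/\sqrt n$.*

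**Theorem 9** (Optimal Certified Width Below the Threshold). *In the model of Section 3.1, suppose $c(1-\gamma)<1/2$. Put $\chi=(1-c(1-\gamma))/2$ and fix $\delta>0$.*

- *(i) Under Assumption 6, every certified polynomial-time procedure has width at least $\sigma n^{\chi-\delta}$ at $X_0$ w.h.p. This holds at every tolerance, including $\varepsilon=0$.*
- *(ii) Unconditionally, some certified polynomial-time procedure has width at most $\sigma n^{\chi+\delta}$ at $X_0$ w.h.p. whenever $\varepsilon=O(\sigma^2/\sqrt n)$.*

Appendices B.1 and B.2 give the proofs.

*Remark 10* (Spherical prior). If hardness is assumed only for the spherical prior, the same proof gives (i) for $c(1-\gamma/\pi)<1/2$, with exponent $(1-c(1-\gamma/\pi))/2$. This covers every $c\le1/2$. The sharp boundary and the lower bound for BIC use the two-valued prior.

**Interpretation.** About $n^{1-b/2}$ noise features have squared score $b\log n$. Regressing such a feature on the others leaves a fraction $1-\gamma$ of its variance. If a few shared helper features could achieve that reduction, its contribution to the fit would rise to $b\log n/(1-\gamma)$. This exceeds the penalty once $b>c(1-\gamma)$.

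A certified procedure must therefore exclude helpers for about $n^{1-c(1-\gamma)/2}$ features. Our algorithm can do so below $n^{3/4}$ features, and our reduction plants helpers above that number. Equating the exponents gives $c(1-\gamma)=1/2$.

## 7 CONCLUSION

For selection among Gaussian noise features, a sub-critical regime exists for every penalty constant $c$. It can be certified in polynomial time when $c(1-\gamma)>1/2$. Under Assumption 6, efficient certified procedures have no sub-critical regime when $c(1-\gamma)<1/2$.

Validity on every input is essential to the lower bound. A procedure that needed validity only with high probability under our model could simply use Theorem 3. All results are asymptotic, and Algorithm 1 is not designed for practical sample sizes.

## A PROOFS OF THE WIDTH AND CERTIFICATION THEOREMS

Throughout the appendices, $\sigma=1$. Asymptotic bounds on random quantities hold w.h.p.

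### A.1 PRELIMINARIES

For $j\le N$, all singular values of a standard Gaussian $N\times j$ matrix lie within $\sqrt j+s$ of $\sqrt N$, except with probability $2e^{-s^2/2}$ [Davidson and Szarek, 2001]. With a union bound, this gives

$$\lambda_0I\preceq G^\top G/n\preceq M\preceq5I,\qquad \|M_{AA}-I\|=O\big(\sqrt{|A|\log n/n}\big)\ \text{ for all }A. \tag{6}$$

Also $\|u\|_\infty,\|w\|_\infty\le2\sqrt{\log n}$ and $|\rho-1|\le n^{-1/3}$.

Fix $\kappa\in(0,\lambda_0^2/16)$. The set $L=\{i:u_i^2>\kappa t^2\}$ has size $o(n)$ and is independent of $G$. Projecting $G_L$ away from the other columns leaves a Gaussian matrix with $(1-\gamma+o(1))n$ rows. Hence $G^\top G/n\succeq(1-\gamma-o(1))P_L$, where $P_L$ is the coordinate projection. Averaging this with (6), with weights $1-\sqrt\kappa$ and $\sqrt\kappa$, gives

$$M\succeq4\kappa I+(1-2\sqrt\kappa)(1-\gamma)P_L. \tag{7}$$

Let $\psi(r)=p\,\mathbb E(r^2Z^2-t^2)_+$ for $Z\sim\mathcal N(0,1)$. Gaussian tail expansions give, uniformly on compact subsets of $(0,\infty)$,

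$$\psi(r)\sim4pr^3\phi(t/r)/t,\qquad \psi'(r)\sim4pt\phi(t/r),\qquad p\,\mathbb E(r^2Z^2-t^2)_+^2=O(\psi(r)). \tag{8}$$

**Lemma 11** (Orthogonal Approximation). *Let $h=r_1g+r_2w$, where $r_1,r_2$ are deterministic and bounded and $r=(r_1^2+r_2^2)^{1/2}\ge1/2$. For some constant $\eta_0>0$, w.h.p.:*

- *(a) Every $v$ with $\Gamma_h(v)\ge0$ has $\|v\|_0\le n^{1-5\eta_0}$ and $\|v\|^2=\tilde O(\|v\|_0)$.*
- *(b) $|F(h)-\psi(r)|\le n^{-\eta_0}\psi(r)+\tilde O(\sqrt{\psi(r)})$.*

*Part (a) uses only the law of $h$ and the bound $M\succeq\lambda_0I$.*

*Proof.* Given $\rho$, the $h_i$ are independent centered Gaussians with standard deviation $r+O(n^{-1/3})$. If $\Gamma_h(v)\ge0$, then $\lambda_0\|v\|^2\le2h^\top v$ and

$$t^2\|v\|_0/2\le\sum_i(h_i^2/\lambda_0-t^2/2)_+.$$

The sum has mean $n^{1-\Omega(1)}$. Markov's inequality and $\|h\|_\infty=\tilde O(1)$ give (a), with some $\eta_0<1/6$.

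The maximum of $2h^\top v-a\|v\|^2-t^2\|v\|_0$ is $f(a)=\sum_i(h_i^2/a-t^2)_+$. For $a\ge\lambda_0$, its maximizers also satisfy (a). Thus (6) gives

$$f(1+n^{-2\eta_0})\le F(h)\le f(1-n^{-2\eta_0}).$$

By (8), both bounds have conditional mean $\psi(r)(1+\tilde O(n^{-2\eta_0}))$ and variance $O(\psi(r))$. Chebyshev's inequality gives (b). □

A maximizer $\hat v$ of $\Gamma$ is independent of $w$, and $\|\hat v\|^2=o(n)$ by (a). Its prediction is therefore $o_P(1)$.

### A.2 PROOF OF THEOREM 3 (CRITICAL TOLERANCE)

By the symmetry $w\mapsto-w$, it suffices for (i) to treat $U=\max_{\mathcal R}w^\top v/\sqrt n$.

**Case $c=1$.** Put $a_n=\sqrt n/t$. Lemma 11 and (8) give

$$[F(g+bw/t)-F(g)]/a_n\to\Lambda(b)$$

for each fixed $b$. For any $v$, write $y=w^\top v/\sqrt n$ and $e=(F(g)-\Gamma(v))/a_n$. Then

$$2by-e\le\Lambda(b)+o_P(1),$$

with equality for a maximizer of $\Gamma_{g+bw/t}$. On $\mathcal R$ we have $e\le I(x)+o(1)$. Choosing $\Lambda'(b)=2x$ gives $U\le x+o_P(1)$.

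For $0<x'<x$, take the maximizer at the value $b'$ with $\Lambda'(b')=2x'$. Applying the inequality at fixed values on either side of $b'$, arbitrarily close to it, shows $y\to x'$. Hence $e\to I(x')<I(x)$, and this maximizer belongs to $\mathcal R$ w.h.p.

**Case $c>1$.** Fix $0<b<\sqrt{c-1}$. Lemma 11 shows that $F(g)$ and $F(g+bw)$ are $o(\sqrt n)$. Thus $2bw^\top v\le E+o(\sqrt n)$ on $\mathcal R$, and $U\le x\sqrt{c-1}/b+o(1)$.

There are $n^{1-(1+b^2)/(2c)+o(1)}\gg\sqrt n$ indices with $u_i\ge t/c$ and $w_i\ge bt/c$. For $0<x'<x$, set $v_i=t$ on

$$j=\big\lfloor x'c\sqrt n/(t^2\sqrt{c-1})\big\rfloor$$

of them and zero elsewhere. By (6),

$$\Gamma(v)\ge jt^2(2/c-2-o(1))=-(2x'+o(1))\sqrt{(c-1)n}.$$

So $v\in\mathcal R$ and $U\ge x'b/\sqrt{c-1}-o(1)$. Let $x'\uparrow x$ and $b\uparrow\sqrt{c-1}$.

**Case $c<1$.** Here $D=n^{1-c/2+o(1)}$ and $E\sim x^2n/D$. Thus $E\to\infty$ and $E/D=n^{-\Omega(1)}$. For $v\in\mathcal R$ and $r=1\pm(\log n)^{-2}$,

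$$2(r-1)g^\top v\le F(rg)-F(g)+E=(2+o(1))(r-1)D,$$

by Lemma 11 and (8). Therefore

$$u^\top v=(1+o(1))D\quad\text{uniformly on }\mathcal R. \tag{9}$$

Since $\Gamma\ge0$ on $\mathcal R$, it follows that $\mathcal R\subseteq\mathcal V:=\{v:\|v\|^2\le3D/\lambda_0\}$.

Put $u_\varphi=u\cos\varphi+w\sin\varphi$ and $w_\varphi=w\cos\varphi-u\sin\varphi$. Define

$$\Gamma^\varphi(v)=2\rho\,u_\varphi^\top v-(u_\varphi^\top v)^2/n-\|Gv\|^2/n-t^2\|v\|_0.$$

This has the law of $\Gamma=\Gamma^0$. Let $H(\varphi)$ be its maximum on $\mathcal V$, attained at a measurable function $v_\varphi$ of $(u_\varphi,\rho,G)$. Then $H(0)=F(g)$ w.h.p.

The function $H$ is Lipschitz. Wherever it is differentiable,

$$H'(\varphi)=(2\rho-2u_\varphi^\top v_\varphi/n)\,w_\varphi^\top v_\varphi.$$

Since $w_\varphi$ is independent of $(u_\varphi,\rho,G)$, the right side has absolute mean $O(\sqrt D)$. Hence, for deterministic $\varphi\asymp\sqrt{E/D}$,

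$$H(\varphi)-H(0)=O_P(\sqrt E)=o_P(E).$$

On $\mathcal V$, both $u^\top v$ and $u_\varphi^\top v$ are $O(\sqrt{nD})=o(n)$. Consequently

$$\Gamma^\varphi(v)-\Gamma(v)=(2+o(1))(u_\varphi-u)^\top v. \tag{10}$$

Take $\varphi=\sqrt{E/D}$. On $\mathcal R$, the left side of (10) is at most $(1+o(1))E$. By (9),

$$\varphi\,w^\top v\le(1+o(1))(E+D\varphi^2)/2.$$

This gives $U\le(1+o(1))\sqrt{ED/n}=x+o(1)$.

Now take $\varphi=a\sqrt{E/D}$ with fixed $a\in(0,1)$. Equation (9), applied to the rotated problem, gives $u_\varphi^\top v_\varphi\sim D$. Also $w_\varphi^\top v_\varphi=O_P(\sqrt D)$. Hence

$$(u_\varphi-u)^\top v_\varphi\sim a^2E/2,\qquad w^\top v_\varphi\sim a\sqrt{ED}.$$

By (10), $\Gamma(v_\varphi)=F(g)-(a^2+o(1))E$. So $v_\varphi\in\mathcal R$ and $U\ge ax-o(1)$. Let $a\uparrow1$.

**Part (ii).** By (i), each calibration score is $(|Y_i|-x)_++o_P(1)$, with identically distributed errors. By Markov's inequality, a vanishing fraction of the errors exceed any fixed level. The quantile function of $(|Y_i|-x)_+$ is continuous at $1-\alpha$, so the conformal quantile tends to $(z_{1-\alpha/2}-x)_+$. The same argument with $x=0$ handles split conformal prediction. □

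### A.3 A SPARSE SINGULAR VALUE CERTIFICATE

We follow the trace-power approach of Diakonikolas et al. [2024]. The norm estimate iterates the matrix Khintchine inequality, as in Bandeira et al. [2025].

**Lemma 12.** *Let $\sqrt n\le K\le n$, and let $B$ have at most $n$ rows and at most $K$ columns. Write $B_A$ for its rows in $A$. One can compute, in polynomial time, numbers $\beta_\ell\ge\max_{|A|=\ell}\|B_A\|^2$ for all $\ell\le K$. If $B$ is standard Gaussian, then w.h.p. they all satisfy $\beta_\ell=\tilde O(K+n^{1/4}\sqrt{\ell K})$.*

*Proof.* Let $b_i$ be the rows, $W_i=b_ib_i^\top-I$, and $H$ the off-diagonal part of $BB^\top$. Define

$$\mathcal M_{(i,k),(j,l)}=\operatorname{tr}(W_iW_jW_kW_l)$$

for distinct indices, and zero otherwise. Compute $a_1=\max\|b_i\|^2$, $a_2=\max|H_{ij}|$ and $a_3=\|\mathcal M\|$.

For $|A|=\ell$, put $\tau=\operatorname{tr}H_{AA}^4$. Terms with repeated indices contribute at most $2\ell^3a_2^4$. For distinct indices, $\operatorname{tr}(W_iW_jW_kW_l)$ equals $H_{ij}H_{jk}H_{kl}H_{li}$, minus four triangle products such as $H_{ij}H_{jk}H_{ki}$, minus four squared row norms, plus nonnegative terms. Summing and using $|\operatorname{tr}H_{AA}^3|\le\ell^{1/4}\tau^{3/4}$ gives

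$$\tau\le R_\ell+4\ell^{5/4}\tau^{3/4},\qquad R_\ell=2\ell^3a_2^4+\ell^2a_3+4\ell^4a_1.$$

We may therefore take $\beta_\ell=a_1+\max\{2R_\ell,8^4\ell^5\}^{1/4}$. For Gaussian $B$, we have $a_1=\tilde O(K)$ and $a_2=\tilde O(\sqrt K)$. It remains to show $\mathbb Ea_3=\tilde O(nK^2)$.

Color the rows independently with four colors. The matrix $\mathcal M$ is $4^4$ times the average of its restriction to entries where $i,j,k,l$ have colors $1,2,3,4$. Each restriction is linear in each of four independent families of centered matrices. By Jensen's inequality, its expected norm can only increase if we replace $W_i$ by

$$b_ib_i^\top-b_i'b_i'^\top=x_iy_i^\top+y_ix_i^\top.$$

Here $b_i'$ is an independent copy, and $x_i,y_i=(b_i\pm b_i')/\sqrt2$ are independent standard Gaussians. Up to a factor of 16, it suffices to bound the matrix with entries

$$\langle y_i,x_j\rangle\langle y_j,x_k\rangle\langle y_k,x_l\rangle\langle y_l,x_i\rangle.$$

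This is multilinear in eight independent Gaussian arrays. They correspond to the edges of the cycle $i,\alpha_1,j,\alpha_2,k,\alpha_3,l,\alpha_4$, where the $\alpha$'s index the inner products.

For $N_1\times N_2$ matrices $A_e$ and independent standard Gaussians $Z_e$, Tropp [2015, Theorem 4.1.1] gives

$$\mathbb E\Big\|\sum_eZ_eA_e\Big\|\le\sqrt{2\log(N_1+N_2)}\,\max\big\{\|[A_1\ A_2\cdots]\|,\ \|[A_1^\top\ A_2^\top\cdots]\|\big\}.$$

Apply this to the eight arrays in turn. Each application appends an edge's two indices to the row label or to the column label. Up to a factor $O(\log^4n)$, we are left with $2^8$ deterministic matrices.

Apart from zero rows and columns, each is a direct sum of all-ones blocks, indexed by the indices shared between the two labels. Its squared norm is the product of the ranges of the unshared indices.

Each of the four paths such as $i,\alpha_1,j$ joins a row index to a column index, so it contains a shared index. If $q$ of $i,j,k,l$ are shared, at least $4-2q$ of the $\alpha$'s are shared. The squared norm is thus at most $n^{4-q}K^{\min\{4,2q\}}\le n^2K^4$, since $K^2\ge n$. □

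### A.4 PROOF OF THEOREM 4 (CERTIFICATION)

Put $K=n^{3/4-2\eta}$ and $\delta=n^{-\eta/2}$. Let $\Delta$ be the power of two in $(n^{-1/4}/2,n^{-1/4}]$. A *level* is a power of two in $[\Delta,1]$. Let $M^\circ$ be the off-diagonal part of $M$, and define

$$N(y)=|\{i\in T:\mu_i\le y\}|,\qquad \mu_i^y=\min\{1,\max\{\mu_i,y\}\}.$$

The checks are as follows. The algorithm uses (C4) at $y_0=\Delta$.

- **(C1)** $|T|\le n^{-\eta}K$, all $M_{ii}\in[1/2,2]$, and all $|M^\circ_{ij}|\le4\sqrt{\log n/n}$.
- **(C2)** $M\succeq\kappa I+\operatorname{diag}(r_i^2\mathbf 1_{i\in O})/((1-\kappa)t^2)$.
- **(C3)** $\|M_{AT}\|^2\le\delta^2\max\{\Delta,\sqrt{|A|/K}\}$ for all $A\subseteq O$ with $|A|\le K$, as verified by (11) below.
- **(C4) at level $y_0$.** $N(y)\le Ky$ for all levels $y\ge y_0$, and $\pm M^\circ_{TT}\preceq\delta\operatorname{diag}(\mu_i^{y_0})$.

For (C3), take an orthonormal basis $U$ of the column space of $G_T$, and apply Lemma 12 to $B=G_O^\top U$. For $|A|=\ell$,

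$$\|M_{AT}\|^2\le2\big(\ell|T|\|u\|_\infty^4+\|G_T\|^2\beta_\ell\big)/n^2. \tag{11}$$

Write $e=v-m$ and

$$\mathcal D(v):=\Gamma(m)-\Gamma(v)=e^\top Me-2r^\top e+t^2(\|v\|_0-\|m\|_0)=Q(v)+e^\top M^\circ e. \tag{12}$$

**Lemma 13** (Separable Approximation). *Suppose $n\ge n_0$ and the checks hold, with (C4) at level $y_0$. Then, deterministically:*

- *(a) $F(g)\le\Gamma(m)+n^{-\eta/4}Ky_0^2$.*
- *(b) If $y_0=\Delta$ and $\min\{\mathcal D(v),Q(v)\}\le3\sqrt n(\log n)^{1/8}$, then $|\mathcal D(v)-Q(v)|\le\omega(Q(v)+n^{1/4})$.*

*Proof.* Split $Q=Q_T+Q_O$ by coordinates. Local search ensures $Q_i\ge-1/n$ on $T$, so $Q_T\ge-1$.

**Coordinates in $T$.** For every level $y\ge y_0$,

$$\sum_{i\in T}\mu_i^ye_i^2\le10t^2(Q_T+2Ky^2). \tag{13}$$

To see this, put $q_i=Q_i(v_i)+2y\mathbf 1\{\mu_i\le y\}$. There are three cases:

- If $m_i,v_i$ are both zero or both nonzero, then $Q_i=M_{ii}e_i^2$.
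- If only $v_i$ is zero, then $Q_i=\mu_i=M_{ii}e_i^2-t^2$.
- If only $m_i$ is zero, then $Q_i=\mu_i+M_{ii}(e_i-r_i/M_{ii})^2$, with $r_i^2/M_{ii}=t^2-\mu_i$.

In the last two cases, $q_i\ge\mu_i^y$ and $M_{ii}e_i^2\le2q_i+3t^2$. Thus $\mu_i^ye_i^2\le10t^2q_i$ in all cases. Summing proves (13).

**Coordinates in $O$.** Put $\ell=\|v_O\|_0$ and $\Omega=v_O^\top M_{OO}v_O-2r_O^\top v_O+t^2\ell$. Combining (C2) with

$$2r_iv_i\le\frac{r_i^2v_i^2}{(1-\kappa)t^2}+(1-\kappa)t^2\mathbf 1_{v_i\ne0}$$

gives

$$\Omega\ge\kappa(\|v_O\|^2+t^2\ell),\qquad Q_O\ge\kappa t^2\ell. \tag{14}$$

Since $r_i^2\le3t^2$ on $T$, the same argument applied to (12) gives $\mathcal D(v)\ge\kappa t^2\ell-4t^2|T|/\kappa$. If $\ell>K$, both $\mathcal D(v)$ and $Q(v)$ therefore exceed $K$. Such $v$ affect neither claim, so assume $\ell\le K$.

**Interactions.** We have

$$\mathcal D(v)=Q_T+\Omega+e_T^\top M^\circ_{TT}e_T+2e_T^\top M_{TO}v_O.$$

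By (C4) and (13), the third term has magnitude at most $10\delta t^2(Q_T+2Ky_0^2)$.

Let $y$ be the smallest level at least $\max\{y_0,\sqrt{\ell/K}\}$, so that $Ky^2\le4(Ky_0^2+\ell)$. By (C3), the fourth term has magnitude at most $\delta(y\|e_T\|^2+\|v_O\|^2)$. Applying (13) and (14) gives

$$|\mathcal D(v)-Q_T-\Omega|\le O(\delta t^2)(Q_T+\Omega+Ky_0^2). \tag{15}$$

This proves (a), because $Q_T+\Omega\ge-1$ and $n^{-\eta/4}K\Delta^2\to\infty$.

Under the hypothesis of (b), equations (14) and (15) give $\ell=O(\sqrt n(\log n)^{-7/8})$. By (C1),

$$|\Omega-Q_O|\le4\ell\sqrt{\log n/n}\,\|v_O\|^2\le O\big((\log n)^{-3/8}\big)\,\Omega.$$

Together with (15) and $K\Delta^2\le n^{1/4}$, this proves (b). □

**Running time.** Each local-search step increases $\Gamma$ by more than $1/n$, and $\Gamma\le\|Y\|^2\le2n$. There are at most $2n^2$ steps. The checks involve matrices of polynomial size.

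In Step 6, each integer cost $\lfloor pQ_i(v_i)\rfloor$ lies between $-1$ and $p(E_1+1)$. Given an upper bound on this cost, the extreme values of $v_i$ are explicit, since $Q_i$ is quadratic away from zero. Dynamic programming over the total cost finds both endpoints.

**Validity and width.** Suppose the checks pass. If $v\in\mathcal R$, then $\mathcal D(v)\le E$. Lemma 13(b) gives $Q(v)\le E_1$, so $v\in\mathcal K$. The procedure is therefore certified.

If $v\in\mathcal K$, then $Q(v)\le E_1+1$. The two parts of Lemma 13 give $F(g)-\Gamma(v)\le(1+3\omega)E+n^{1/4}$. This is (5). It remains to show that the checks pass w.h.p., as the conditions of Step 1 clearly do.

**Checks (C1)–(C3).** The first follows from (6), $\mathbb E|T|=o(n^{3/4-3\eta})$, and a union bound on the off-diagonal entries.

The vector $m$ depends only on $(u,\rho,G_T)$, and $\Gamma(m)\ge0$ gives $\|m\|^2=\tilde O(K)$. Since $G_O$ is conditionally independent of these variables, uniformly over $i\in O$,

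$$r_i=\rho u_i-u_iu^\top m/n-G_i^\top G_Tm_T/n=u_i+o(1).$$

Thus $r_i^2/t^2\le b/c+o(1)$ on $O$, and $r_i^2/t^2\le\kappa+o(1)$ on $O\setminus L$. Now (4) and (7) give (C2).

Conditionally on $(u,G_T)$, the matrix $B$ is standard Gaussian. By Lemma 12, the right side of (11) is

$$\tilde O\big(K/n+n^{-3/4}\sqrt{\ell K}\big)=\tilde O(n^{-2\eta})\max\{\Delta,\sqrt{\ell/K}\}.$$

This gives (C3).

**The counts in (C4) imply its matrix inequality.** Partition $T$ into $T_y=\{i:y/2<\mu_i^{y_0}\le y\}$ over levels $y\ge y_0$. The count bounds and (C1) give $|T_y|\le Ky$. For $y\le y'$, equation (6) yields

$$\|M^\circ_{T_yT_{y'}}\|=\tilde O\big(\sqrt{Ky'/n}\big)\le\tilde O(n^{-\eta})\sqrt{yy'}.$$

Summing over the $O(\log^2n)$ blocks proves the implication.

**A smoothing bound.** Let $\tilde F(h)$ be the maximum of $\Gamma_h$ over $\|v\|_0\le K$. It is convex and nonnegative. We claim that w.h.p., for all levels $y<n^{-\eta}$,

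$$\mathbb E_w\tilde F(g+3yw)-\tilde F(g)\le\delta Ky^2. \tag{16}$$

Condition on an $X$ for which $M$ satisfies (6). Then $g\sim\mathcal N(0,M)$. The covariance of $g+3yw$ is at most $a^2M$, where $a=1+9y^2/\lambda_0$. By convexity,

$$\mathbb E[\tilde F(g+3yw)-\tilde F(g)]\le\mathbb E[\tilde F(ag)-\tilde F(g)]\le(a-1)(\log n)\,\mathbb E\tilde F\big((1+1/\log n)g\big).$$

By (6) and (8), the last expectation is at most $\psi(1+2/\log n)=n^{1-c/2+o(1)}$. This is at most $n^{-\eta}K$, since $c>b$. The left side of (16) is nonnegative by Jensen's inequality. Markov's inequality and a union bound over levels prove the claim.

**The counts.** For $y\ge n^{-\eta}$, (C1) gives $N(y)\le Ky$. Suppose $y<n^{-\eta}$ is the largest level at which this fails. Then (C4) holds at level $2y$. Lemma 13(a) and (16) imply

$$\mathbb E_w\tilde F(g+3yw)\le\Gamma(m)+o(Ky^2). \tag{17}$$

Choose $j=\lceil Ky\rceil$ indices in $T$ with $\mu_i\le y$. For each, the change $e_i=-m_i$ or $e_i=r_i/M_{ii}$ drops or adds the feature at cost $\mu_i$. It satisfies $2\le|e_i|\le2t$.

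Make exactly those changes for which $w_ie_i>0$. The resulting vector is supported on $T$. By (6) and (12),

$$\mathbb E_w\tilde F(g+3yw)\ge\Gamma(m)-jy-\tilde O\big(j\sqrt{j/n}\big)+6y\sum_i\frac{|e_i|}{\sqrt{2\pi}}.$$

Since $\sqrt{j/n}=O(n^{-\eta}y)$, the right side is at least $\Gamma(m)+Ky^2$. This contradicts (17), so (C4) holds at $\Delta$.

Finally, $c>1/2$ implies $n^{-3/4}=o(\varepsilon_n(x))$, and $\varepsilon_n(x)=O(n^{-1/2})$ for every $c$. Theorem 3 therefore applies to both RPIs in (5). □

## B PROOFS OF THE LOWER BOUND

### B.1 PROOF OF THEOREM 8 (PLANTING)

Choose $b\in(c(1-\varrho\gamma),b_1)$ and put $\tau=\sqrt{b\log n}$. Take $\nu$ small enough that

$$\lambda:=1-\gamma+\Big(\sqrt{(1-\varrho)\gamma}+\sqrt{5\nu/\lambda_0}\Big)^2<b/c.$$

**The map.** Draw data from Section 3.1, independently of $\tilde B$, and form $u,G,w$. Let $T$ consist of the first $d$ indices satisfying

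$$\tau\le u_i\le\tau+1,\qquad 1\le w_i\le1+1/\tau.$$

There are $n^{1-b/2+o(1)}\gg d$ such indices w.h.p. If there are too few, output the data unchanged. Otherwise, put $O=T^c$ and

$$B=(G_O^\top G_O)^{-1}G_O^\top G_T,\qquad V=B(B^\top B)^{-1/2},\qquad \tilde V=\tilde B(\tilde B^\top\tilde B)^{-1/2}.$$

Draw $R$ uniformly among orthogonal matrices with $RV=\tilde V$. Replace $G$ by $G'$, where $G'_T=G_T$ and $G'_O=G_OR^\top$. Rebuild $X$, keeping $u,Y,w$ unchanged.

Under the null, $\tilde V$ is a uniform orthonormal frame. Then $R$ is Haar distributed and independent of the original data, which proves (i).

Now assume the alternative, and let $M$ and $\Gamma$ refer to the new data. The singular values of $G'$ equal those of $G$. Since $\|u\|^2\le n$ w.h.p., we have $\lambda_0I\preceq M\preceq6I$. Regard $S$ as a subset of $T$ and $A=\operatorname{supp}(s)$ as a subset of $O$. Then $|S|\asymp d$ and $|A|=O(n^{3/4})\le dn^{-\Omega(1)}$.

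**Step 1: A model with large gain.** Given $G_O$, the columns of $B$ are independent $\mathcal N(0,(G_O^\top G_O)^{-1})$ vectors, with covariance at most $I/(\lambda_0n)$. Bernstein's inequality and a net of size $9^d=e^{o(n)}$ give

$$\|B^\top B-b_0I\|=o(1),\qquad b_0=\operatorname{tr}(G_O^\top G_O)^{-1}\le1/\lambda_0.$$

Also $\|\tilde B^\top\tilde B/N-I\|=o(1)$, because $\|\zeta\|^2\sim N$ and $d=o(N)$. Therefore $RBa=\tilde V(B^\top B)^{1/2}a$ is within $o(1)$ of $\sqrt{b_0/N}\,\zeta$. The sparse vector $\beta=\sqrt{b_0(1-\nu)/N}\,s$ thus satisfies

$$\|RBa-\beta\|\le\sqrt{\nu/\lambda_0}+o(1).$$

Write $\mathbf 1_S/\sqrt{|S|}=\sqrt{\varrho_n}\,a+\sqrt{1-\varrho_n}\,a'$, where $a'\perp a$ is a unit vector and $\varrho_n\to\varrho$. Define

$$v_T=(\tau/\lambda)\mathbf 1_S,\qquad v_O=-\sqrt{\varrho_n}\,\|v_T\|\,\beta.$$

Let $\Pi$ project onto the column space of $G_O$. Since $G$ is independent of $(a,S)$,

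$$\|(I-\Pi)G'v\|^2=(1-\gamma+o(1))n\|v_T\|^2,\qquad \|\Pi G_Ta'\|^2=(\gamma+o(1))n.$$

Using $\Pi G_T=G'_ORB$, we also have

$$\Pi G'v=\|v_T\|\Big(\sqrt{1-\varrho_n}\,\Pi G_Ta'+\sqrt{\varrho_n}\,G'_O(RBa-\beta)\Big).$$

Together these give $\|G'v\|^2/n\le(\lambda+o(1))\|v_T\|^2$.

The terms $g_O^\top v_O=\tilde O(\sqrt{|A|d})$, $t^2|A|$ and $(u^\top v)^2/n=\tilde O(d^2/n)$ are all $o(d)$. Hence, for a constant $c_1>0$,

$$F(g)\ge\Gamma(v)\ge|S|\,(b/\lambda-c-o(1))\log n\ge c_1d\log n. \tag{18}$$

**Step 2: The other features remain nearly orthogonal.** Put $O'=O\setminus A$ and $j=n^{1-5\eta_0}$, with $\eta_0$ from Lemma 11. We claim that

$$|x^\top(M-I)y|\le n^{-\Omega(1)} \tag{19}$$

for all $j$-sparse unit vectors $x,y$ with $x$ supported on $O'$.

Condition on $u,w,\rho,a,s,z$, and let $\mathcal Z=\{x\in\mathbb R^{O'}:x\perp\zeta\}$. A rotation $W$ of $\mathcal Z$, extended by the identity, preserves the law of $\tilde B$. Replacing $\tilde B$ by $W\tilde B$ replaces $R$ by $WR$ in law. Thus $H=G'^\top G'/n-I$ has the law of $WHW^\top$, for an independent Haar rotation $W$ of $\mathcal Z$.

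We have $\|H\|\le4$ and $\operatorname{tr}H=\|G\|_F^2/n-p=O_P(1)$. Since $\mathcal Z$ has codimension $O(d)$ in $\mathbb R^p$, the trace of $H$ on $\mathcal Z$ is $O(d)$. For fixed unit vectors $x\in\mathcal Z$ and $y\in\mathbb R^p$, the function $W\mapsto x^\top WHW^\top y$ therefore has mean $O(d/n)$. It is $O(1)$-Lipschitz in Frobenius norm.

On $SO(k)$, such a function deviates from its mean by more than $\epsilon$ with probability at most $2e^{-\Omega(k\epsilon^2)}$ [Meckes, 2019, Chapter 5]. For each pair of supports, take $1/4$-nets of the unit spheres of the two coordinate subspaces, after projecting the first onto $\mathcal Z$. A union bound over $e^{O(j\log n)}$ pairs gives the uniform bound $\tilde O(d/n+\sqrt{j/n})$.

Finally, $\zeta_{O'}=\sqrt\nu\,z_{O'}$, so each $j$-sparse unit vector on $O'$ is within $\tilde O(\sqrt{j/n})$ of $\mathcal Z$. The term $uu^\top/n$ contributes $\tilde O(j/n)$. This proves (19).

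**Step 3: Every optimum predicts a large value.** Let $\hat v$ maximize $\Gamma$, with support $\hat S$. Lemma 11(a) gives $|\hat S|\le j$ and $\|\hat v\|^2=\tilde O(|\hat S|)$. For $i\in\hat S$, optimality gives $(M\hat v)_i=g_i$ and $M_{ii}\hat v_i^2\ge t^2$.

Fix $b_2\in(b_1,c)$. At most $dn^{-\Omega(1)}$ indices have $u_i^2>b_2\log n$. Every other $i\in\hat S\cap O'$ satisfies $|\hat v_i-g_i|\ge1$, since $M_{ii}=1+o(1)$ by (19). The same inequality gives

$$\|(\hat v-g)_{\hat S\cap O'}\|=\|((M-I)\hat v)_{\hat S\cap O'}\|\le n^{-\Omega(1)}\|\hat v\|.$$

Consequently $|\hat S\setminus T|\le n^{-\Omega(1)}(d+|\hat S|)$, and hence $|\hat S\setminus T|\le dn^{-\Omega(1)}$.

We have $|\tau w_i-g_i|\le2$ on $T$, and $|\tau w_i-g_i|=O(\log n)$ everywhere. It follows that

$$|\tau w^\top\hat v-g^\top\hat v|\le3\sqrt d\,\|\hat v\|.$$

By (18), on the other hand,

$$2g^\top\hat v\ge\lambda_0\|\hat v\|^2+c_1d\log n\ge2\sqrt{\lambda_0c_1d\log n}\,\|\hat v\|.$$

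Therefore $w^\top\hat v=(1+o(1))g^\top\hat v/\tau\ge(1-o(1))c_1d\log n/(2\tau)\ge d$. □

### B.2 PROOF OF THEOREM 9 (OPTIMAL CERTIFIED WIDTH)

**Part (i).** Choose $q$ small enough that there is a $b_1$ with

$$c(1-(1-q)\gamma)<b_1<\min\{c,\ 1/2,\ c(1-\gamma)+\delta\}.$$

The dimension in Theorem 8 has exponent $1-b_1/2\in(3/4,1)$. Apply that map, run the certified procedure, and accept if its upper endpoint is at least $d/\sqrt n$.

Under the alternative, the test accepts w.h.p., because the interval contains every optimal model's prediction. By Assumption 6, it also accepts w.h.p. under the null. There the interval contains an optimal prediction of size $o_P(1)$, by Appendix A.1. Its width is therefore at least $d/(2\sqrt n)\ge n^{\chi-\delta}$ w.h.p. Taking $\varrho=1/\pi$ proves Remark 10 in the same way.

**Part (ii).** Check (7), and return $\mathbb R$ if it fails or $Y=0$. Let $a_i$ be the diagonal entries of its right side. Then

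$$F(h)\le\bar F(h):=\sum_i(h_i^2/a_i-t^2)_+.$$

Every $v\in\mathcal R$ has $\Gamma(v)\ge-E$. This gives the certified bounds

$$\pm w^\top v\le\tfrac12(\log n)\big(E+\bar F(g\pm w/\log n)\big).$$

Under the model, $g_i\pm w_i/\log n=u_i+o(1)$ uniformly. Each summand of $\bar F$ is $O(\log n)$ and vanishes unless $u_i^2\ge(1-3\sqrt\kappa)(1-\gamma)t^2$. Hence

$$\bar F(g\pm w/\log n)\le n^{1-(1-3\sqrt\kappa)c(1-\gamma)/2+o(1)}.$$

Dividing by $\sqrt n$ and choosing $\kappa$ small proves (ii). □

### B.3 PROOF OF PROPOSITION 7 (LOW-DEGREE BOUND)

Let $h_j$ be the orthonormal Hermite polynomials and $c_j=\mathbb Eh_j(\zeta_1)$. Given $a$, the likelihood ratio of the rows $b_i$ is $\prod_i\sum_jc_jh_j(\langle b_i,a\rangle)$. Under the null,

$$\mathbb E\,h_j(\langle b_i,a\rangle)h_l(\langle b_i,a'\rangle)=\mathbf 1_{j=l}\langle a,a'\rangle^j.$$

The projection $L_k$ of the likelihood ratio onto degree at most $k$ therefore satisfies

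$$\|L_k\|^2=\sum_{\alpha\in\mathbb N^N,\ |\alpha|\le k}\mathbb E\langle a,a'\rangle^{|\alpha|}\prod_ic_{\alpha_i}^2,$$

where $a'$ is an independent copy of $a$. This is the formula of Mao and Wein [2021, Lemma 6.4].

For both priors, $\sqrt d\,\langle a,a'\rangle$ is sub-Gaussian with a bounded parameter. For the two-valued prior, this is Hoeffding's inequality for sampling without replacement. Thus $\mathbb E|\langle a,a'\rangle|^j\le(Ck/d)^{j/2}$ for $j\le k$.

We have $c_j=(1-\nu)^{j/2}\mathbb Eh_j(s_1)$, so $c_1=c_2=c_3=0$. The identity $\sqrt{j!}\,h_j(x)=\mathbb E(x+\mathrm iZ)^j$ gives $|h_j(x)|\le4^j\max\{1,|x|\}^j$. Hence $c_j^2\le4N^{-1/2}(16N^{1/4})^j$ for $j\ge4$.

Put $y=16N^{1/4}\sqrt{Ck/d}$. The hypothesis on $k$ gives $y^4=o(N^{-1/2})$, so

$$1\le\|L_k\|^2\le\big(1+8N^{-1/2}y^4\big)^N=1+o(1).$$

Thus $\|L_k-1\|=o(1)$, and Cauchy–Schwarz completes the proof. □

## C OPEN RESEARCH DIRECTIONS

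- Deriving the whole hard region from the spherical prior or from planted clique.
- Determining the certified width on the boundary $c(1-\gamma)=1/2$.
- Extending the results to nonzero sparse signals and correlated features.
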